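\documentclass{llncs}
\usepackage{amsmath,amssymb}
\spnewtheorem{observation}{Observation}{\bfseries}{\itshape}
\newcommand{\porm}{\textsc{PoRM}}
\newcommand{\ppi}{\textsc{ppi}}
\newcommand{\rev}{\textsc{revenue}}
\newcommand{\M}{\mathcal{M}}

\begin{document}
\title{A Simple Randomized Revenue Monotone Mechanism for Identical Items}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Filling an advertising break with videos of different lengths is an instance of the Combinatorial Auction with Identical Items (CAII). There are $k$ items for sale, and each bidder has a public demand and a private valuation. Goel, Hajiaghayi and Khani proved that CAII has a truthful randomized mechanism whose expected revenue never falls when a bidder joins or raises her bid, and whose expected welfare is at least $1/3$ of the optimum.

We give a simpler, self-contained proof, which also improves $1/3$ to $1/2$. The mechanism is Vickrey's multi-unit auction scaled by one half. Its analysis uses one sorted list and one identity for the revenue.

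In an appendix we use the same list to reprove their factor $2+\ln k$, with truthfulness in expectation, for the variant in which all winners must belong to one of several public groups.
\end{abstract}

\section{Introduction}
An online publisher often has to share a fixed amount of space or time among ads of different sizes. The Combinatorial Auction with Identical Items (CAII) models this task. The seller has $k$ items, and each bidder needs a known number of them and privately knows what they are worth to her. Image-text and video-pod auctions are both of this form \cite{GK14}.

A seller expects stronger competition to bring in at least as much money. Revenue Monotonicity (RM) is the requirement that neither a new bidder nor a higher bid lowers the revenue. The Vickrey--Clarke--Groves (VCG) mechanism violates RM in CAII already for $k=2$. The Price of Revenue Monotonicity (\porm{}) of a truthful RM mechanism is the worst-case ratio of the optimal welfare to the welfare it obtains. For randomized mechanisms, revenue and welfare are taken in expectation.

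The main theorem of Goel, Hajiaghayi and Khani \cite{GHK15} is that CAII has a truthful randomized RM mechanism with \porm{} of $3$. We prove this theorem by a shorter route, with $2$ in place of $3$. The proof does not invoke any outside result.

Their second result concerns Multi-group CAII (MCAII), where bidders belong to public groups and only one group may be served. Appendix~\ref{sec:multi} recovers their bound of $2+\ln k$ with a mechanism that is truthful in expectation.

\section{Related Works}
Goel and Khani \cite{GK14} defined \porm{}. For deterministic mechanisms for CAII they proved an upper bound of $O(\ln^2k)$ and, assuming anonymity and independence of irrelevant alternatives, a lower bound of $\ln k$. Rastegari, Condon and Leyton-Brown \cite{RCL09,RCL11} had earlier studied RM in general combinatorial auctions. The only previous proof of a constant \porm{} for CAII that we know is the one in \cite{GHK15}.

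Lavi and Swamy \cite{LS11} obtain mechanisms that are truthful in expectation by running VCG on a linear relaxation, scaling the outcome down, and writing it as a lottery over feasible allocations. For multi-unit auctions they obtain the factor $2$. Our winning probabilities and expected payments are what their method gives for the fractional knapsack problem, where VCG is the multi-unit auction of Vickrey \cite{V61}. The truthfulness and welfare arguments below are direct versions of these known ideas.

Ausubel and Milgrom \cite{AM02} showed that new bidders cannot lower the VCG revenue when the optimal welfare is submodular in the set of bidders. Dughmi, Roughgarden and Sundararajan \cite{DRS12} showed that revenue monotonicity of VCG characterizes matroid markets. Our Lemma~\ref{lem:rm} follows the usual argument for the Ausubel--Milgrom result: a newcomer lowers the utilities of the other bidders. We prove it directly, and also for higher bids. That case is not automatic, since Hartline \cite{H26} shows that higher bids can lower the VCG revenue even in matching markets.

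What we add is the observation that these two lines of work together give the theorem of \cite{GHK15}, and a rounding rule that keeps the mechanism truthful for every outcome of its coins. Section~2 of \cite{GHK15} remarks that VCG over a bidder-submodular range of allocations has \porm{} of $\Omega(k)$. The range used here consists of lotteries.

\section{Our Results and Overview of Techniques}
\begin{theorem}\label{thm:main}
For every $k$, CAII with public demands has a randomized mechanism that is truthful, satisfies RM in expectation, and has \porm{} of $2$.
\end{theorem}

The natural first attempt serves bidders in order of valuation per item and stops at the first bidder who does not fit. As noted in \cite{GHK15}, this violates RM because the number of items sold can collapse. If two bidders each offer $k$ for all $k$ items, the revenue is $k$. If a third offers $2$ for one item, the revenue drops to $1$.

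The proof in \cite{GHK15} repairs this in several steps. It moves the bidders of demand above $k/2$ to a separate auction, and shows that the greedy rule sells at least $\lceil k/2\rceil$ items to the rest. It thins the winners with an instance-dependent probability so that the expected number sold is constant. It then checks the payments against the integral characterization of truthfulness, and balances the welfare of the two auctions.

None of these steps is needed if the bidder who does not fit keeps the fraction of her demand that does. We cut each bid into one \emph{ticket} per item and sell to the $k$ best tickets at Vickrey's prices. In the example the third bidder takes one item, a large bidder keeps $k-1$, and the total payment is still $k$. At most one bidder is served in part, so a fair coin suffices to turn this outcome into a feasible lottery. The coin halves welfare, payments and utilities alike, and therefore preserves truthfulness and RM.

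For MCAII we draw a supply $j\le k$ at random, select the group whose $j$th best ticket is highest, and run the same ticket auction in that group with a reserve price.

\section{Preliminary}
We use the model of \cite{GHK15}. Bidder $i$ has a public demand $d_i\in[k]=\{1,\dots,k\}$ and a private valuation $v_i\ge0$ for receiving $d_i$ items. Her price per item is $\ppi_i=v_i/d_i$. A set of bidders is \emph{feasible} if its total demand is at most $k$, and its \emph{welfare} is its total valuation. We write $x^+=\max(x,0)$.

A randomized mechanism always outputs a feasible set of winners. Given the bids, let $w_i$ be the probability that $i$ wins and let $p_i$ be her expected payment. The mechanism
\begin{itemize}
\item is \emph{truthful} (in expectation) if bidding $v_i$ maximizes $v_iw_i-p_i$, whatever the others bid;
\item satisfies \emph{RM} if $\rev=\sum_ip_i$ does not decrease when a bidder joins or raises her bid;
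\item has \emph{\porm{} at most $\alpha$} if, under truthful bids, $\alpha\sum_iv_iw_i$ is at least the welfare of every feasible set.
\end{itemize}

\section{Combinatorial Auction with Identical Items}
We define the mechanism $\M$ and prove Theorem~\ref{thm:main} in Lemmas~\ref{lem:ic}--\ref{lem:porm}. The following quantities are computed from the bids.

\begin{definition}\label{def:list}
Bidder $i$ owns $d_i$ tickets, each of value $\ppi_i$. The list $L$ contains all tickets in non-increasing order of value, followed by $k$ ownerless tickets of value $0$. Ties are broken by the owner's index, so each bidder's tickets form a block. Let $L_{-i}$ be $L$ without the block of $i$. We define
\begin{itemize}
\item $m_i$ as the number of tickets of $i$ among the first $k$ of $L$;
\item $c_{i,t}$, for $t\in[d_i]$, as the value at position $k+1-t$ of $L_{-i}$.
\end{itemize}
\end{definition}

The price $c_{i,t}$ does not depend on the bid of $i$. Being an order statistic of the other tickets, it does not decrease when another bidder joins or raises her bid.

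\begin{observation}\label{obs:price}
If $t\le m_i$ then $\ppi_i\ge c_{i,t}$. If $t>m_i$ then $\ppi_i\le c_{i,t}$.
\end{observation}
\begin{proof}
We have $t\le m_i$ exactly when at most $k-t$ tickets precede the block of $i$, that is, when her block precedes the ticket defining $c_{i,t}$. \qed
\end{proof}

\begin{definition}[Mechanism $\M$]
Let $P=\{i:m_i>0\}$, and let $h$ be the member of $P$ with the largest demand, breaking ties by index. A fair coin selects either $\{h\}$ or $P\setminus\{h\}$. Independently, draw $t_i$ uniformly from $[d_i]$ for each $i$. If $i$ is selected and $t_i\le m_i$, she wins and pays $d_i\,c_{i,t_i}$. Otherwise she loses and pays nothing.
\end{definition}

Both sets are feasible. Indeed, $d_h\le k$. Also, all blocks of $P$ except the last lie within the first $k$ positions, and removing $h$ in place of the last bidder frees at least as many items. Each member of $P$ is selected with probability $1/2$, so every bidder has
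\begin{equation}\label{eq:wp}
w_i=\frac{m_i}{2d_i},\qquad p_i=\frac12\sum_{t=1}^{m_i}c_{i,t}.
\end{equation}

\begin{lemma}\label{lem:ic}
$\M$ is truthful.
\end{lemma}
\begin{proof}
By \eqref{eq:wp}, a bidder with valuation $v_i$ has utility $\frac12\sum_{t=1}^{m_i}(v_i/d_i-c_{i,t})$, and her bid affects only $m_i$. By Observation~\ref{obs:price}, the truthful bid collects every positive term and no negative term. It is therefore optimal, and gives her utility
\begin{equation}\label{eq:u}
u_i:=v_iw_i-p_i=\frac12\sum_{t=1}^{d_i}(\ppi_i-c_{i,t})^+.
\end{equation}
\qed
\end{proof}

\begin{lemma}\label{lem:rm}
$\M$ satisfies RM.
\end{lemma}
\begin{proof}
Fix a bidder $a$, and let $W$ be the total value of the first $k$ tickets of $L_{-a}$. These are the $k-m_a$ tickets among the first $k$ of $L$ that she does not own, followed by $m_a$ tickets of values $c_{a,m_a},\dots,c_{a,1}$. Hence $W/2=\sum_{i\ne a}v_iw_i+p_a$ by \eqref{eq:wp}, which gives
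\begin{equation}\label{eq:rev}
\rev=\frac W2-\sum_{i\ne a}u_i.
\end{equation}
This also holds when $a$ is absent, with $m_a=p_a=0$. When $a$ joins or raises her bid, $W$ is unchanged and no $c_{i,t}$ with $i\ne a$ decreases. By \eqref{eq:u}, no $u_i$ in \eqref{eq:rev} increases. \qed
\end{proof}

\begin{lemma}\label{lem:porm}
$\porm(\M)=2$.
\end{lemma}
\begin{proof}
The expected welfare is $\frac12\sum_im_i\,\ppi_i$, which is half the value of the $k$ best tickets. A feasible set owns at most $k$ tickets, and their total value is its welfare. So the ratio is at most $2$. A lone bidder wins with probability $1/2$, so the ratio $2$ is attained. \qed
\end{proof}

This proves Theorem~\ref{thm:main}. The next statement is not needed for the theorem. It shows that the simplification does not rely on bidders being risk neutral.

\begin{proposition}
For every fixed outcome of the coin and the draws $t_i$, bidding truthfully in $\M$ is optimal and gives nonnegative utility.
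\end{proposition}
\begin{proof}
Fix the bids other than that of $i$. Take any $b\ne i$ with $d_b\ge d_i$, and let $D$ be the number of tickets before the block of $b$ in $L_{-i}$. Whenever $i\in P$,
\[
b\in P\iff D+d_i<k.
\]
Indeed, if $i$ precedes $b$, then exactly $D+d_i$ tickets precede $b$. If $b$ precedes $i$, then both sides hold, as $D+d_i\le D+d_b<k$.

Only such bidders $b$ can be preferred to $i$ in the choice of $h$. Thus whether $i=h$, and hence whether $i$ is selected, is the same for all bids that put her in $P$. So either no bid makes her win, or she wins exactly when $t_i\le m_i$, at the fixed price $d_ic_{i,t_i}$. Observation~\ref{obs:price} finishes the proof. \qed
\end{proof}

\appendix
\section{Multigroup Combinatorial Auction with Identical Items}\label{sec:multi}
Now each bidder belongs to one of a fixed collection of groups, some of which may be empty. A feasible set must lie within one group and have total demand at most $k$. Let $H_k=\sum_{j=1}^k1/j$.

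\begin{theorem}\label{thm:multi}
MCAII with public demands and groups has a randomized mechanism that is truthful in expectation, satisfies RM in expectation, and has \porm{} at most $1+H_k\le2+\ln k$.
\end{theorem}

We take two ideas from the appendix of \cite{GHK15}. One is to rate a group through its $j$th best ticket. The other is to trap the revenue between the ratings of the two best groups. We first build a mechanism $\M_j$ for each fixed $j\in[k]$, and then mix over $j$.

\begin{definition}[Mechanism $\M_j$]
The \emph{score} $s^{(g)}_j$ of group $g$ is the value of its $j$th best ticket, or $0$ if it owns fewer than $j$ tickets. The group with the highest score wins, with ties broken in a fixed order. The \emph{reserve} of a group is the highest score of the other groups, or $0$ if there are none.

For a group with reserve $\rho$, sort its tickets as in Definition~\ref{def:list}. In place of the zero tickets, insert $j$ ownerless tickets of value $\rho$ just after the owned tickets of value at least $\rho$. From this list $L$ define $m_i$ and $c_{i,t}$, for $t\le\min(d_i,j)$, with $j$ in place of $k$. With $\lambda=k/(k+j)$, the members of the winning group have
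\[
w_i=\lambda\,\frac{m_i}{d_i},\qquad p_i=\lambda\sum_{t=1}^{m_i}c_{i,t},
\]
and a winner pays $p_i/w_i$. All other bidders have $w_i=p_i=0$.
\end{definition}

Observation~\ref{obs:price} holds for these lists with the same proof, and every $c_{i,t}$ is at least $\rho$. Write $s$ for the score of the winning group. In that group $s\ge\rho$, so
\begin{equation}\label{eq:top}
\text{the first $j$ tickets of $L$ are all owned, or else $s=\rho=0$.}
\end{equation}
In both cases the value at position $j$ is $s$, and the numbers $m_i$ depend only on the group's own bids.

\begin{observation}
The probabilities $w_i$ are realized by a lottery over feasible sets.
\end{observation}
\begin{proof}
Let $P$ be the members of the winning group with $m_i>0$. If $P$ is feasible, serve each member independently with probability $w_i$. Otherwise let $r$ be the last member of $P$. The set $P\setminus\{r\}$ has demand $j-m_r$, so $d_r>k-j+m_r$ and
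\[
\frac{m_r}{d_r}\le\frac{m_r}{k-j+m_r}\le\frac jk.
\]
Serve $P\setminus\{r\}$ with probability $\lambda$, serve $\{r\}$ with probability $\lambda m_r/d_r$, and otherwise serve nobody. This is possible because $\lambda(1+j/k)=1$. \qed
\end{proof}

\begin{lemma}
$\M_j$ is truthful.
\end{lemma}
\begin{proof}
Bidder $i$ affects neither her group's reserve $\rho$ nor her prices $c_{i,t}$. Her utility is $\lambda\sum_{t\le m_i}(v_i/d_i-c_{i,t})$ if her group wins, and $0$ otherwise. If the group wins under her truthful bid, she collects all positive terms and no negative term, which is optimal.

Suppose the group loses under her truthful bid. If $v_i/d_i\le\rho$, no term is positive. If $v_i/d_i>\rho$, no other bid increases the number of the group's tickets of value above $\rho$, or of value at least $\rho$. So no other bid makes the group win. \qed
\end{proof}

\begin{lemma}
$\M_j$ satisfies RM.
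\end{lemma}
\begin{proof}
Consider the winning group. For $t\le m_i$, the ticket defining $c_{i,t}$ follows the block of $i$, so its position in $L$ is $j+1-t+d_i>j$. Hence $\rho\le c_{i,t}\le s$, and \eqref{eq:top} gives
\begin{equation}\label{eq:between}
\lambda j\rho\le\rev\le\lambda js.
\end{equation}
Let $a$ join or raise her bid. No score decreases. If the winning group changes, the new $\rho$ is at least the old $s$, and \eqref{eq:between} proves the claim.

Suppose the winning group stays the same. If $a$ is outside it, the $m_i$ are unchanged and $\rho$ does not decrease, so no payment decreases. If $a$ is inside it, $\rho$ is unchanged. By \eqref{eq:top}, ownerless tickets add no value to the first $j$ positions of $L$. So the proof of Lemma~\ref{lem:rm} applies within the group, with $j$ and $\lambda$ in place of $k$ and $1/2$, and with the sum in \eqref{eq:u} ending at $\min(d_i,j)$. \qed
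\end{proof}

\begin{proof}[of Theorem~\ref{thm:multi}]
Run $\M_j$ with probability $(1/j+1/k)/(1+H_k)$. These probabilities sum to $1$ and do not depend on the bids, so the mixture is truthful and satisfies RM.

Let $g$ be a group containing an optimal feasible set. The expected welfare of $\M_j$ is at least $\lambda js\ge\lambda js^{(g)}_j$, and $\lambda j=1/(1/j+1/k)$. So the mixture has expected welfare at least
\[
\frac1{1+H_k}\sum_{j=1}^ks^{(g)}_j.
\]
The optimal set owns at most $k$ tickets of $g$, so the sum is at least the optimal welfare. \qed
\end{proof}

\end{document}
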